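# How Much Predictability Can a Linear Feature Keep? Sharp Bounds for Forecast-driven Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mortality is commonly forecast by extracting a few linear features from the age-specific rates and extrapolating each with a univariate model. The hierarchical factor model of He, Huang and Yang (2021) motivates its features by Box–Tiao predictability, which uses the past of all series. Each feature is then forecast from its own past alone. This paper asks how much own-past predictability the best feature must have, given the Box–Tiao predictability $\lambda$.

With one lag, nothing is guaranteed unless $\lambda>4/\pi^2$. Above this threshold we find the exact guarantee, which rises to $1/2$ and is delivered by the sum or the difference of the two canonical variates. We also find the exact threshold for every number $\tau$ of lags, and show that perfect predictability guarantees only $e^{-\pi\sqrt\tau}$, up to powers of $\tau$. Vector autoregressions of order $p$ have no threshold, and their guarantee is asymptotic to $\frac1{16}\{4\lambda\sin^2(\pi/2p)\}^{2p}$ as $\lambda\to0$. All bounds are free of the dimension.

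*Keywords:* Canonical analysis; hierarchical factor model; high dimensional time series; mortality forecasting; predictability.

## 1 Introduction

A mortality table records about a hundred death rates a year, for about as many years. An unrestricted multivariate model cannot be fitted to such data. Since Lee and Carter (1992), a standard remedy has been to form a few linear combinations of the log death rates, called features, and to extrapolate them one at a time; see also Hyndman and Ullah (2007). Life expectancies and annuity prices are computed from these univariate forecasts.

He, Huang and Yang (2021) proposed choosing the features with the forecast in mind. The first step of their forecast-driven hierarchical factor model (FHFM) is an eigenanalysis of the lag-one auto-covariance, as in Lam, Yao and Bathia (2011). They motivate it by the most predictable feature of Box and Tiao (1977). That feature is predictable from the past of *all* ages, whereas the ARIMA model later fitted to it sees only *its own* past.

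The two notions are known to differ, since a white noise can be forecastable from other series (Granger, 1983). Kohn (1982) and Granger and Yoon (2001) gave conditions under which a linear combination loses nothing by using only its own past. Peña and Sánchez (2007) measured the advantage of multivariate over univariate forecasts. Goerg (2013) searched numerically for features of low spectral entropy. These works concern a given process or a given feature.

If a panel is predictable, must *some* linear feature be predictable from its own past, and by how much? This question limits every method of the above type, however it chooses its features. To our knowledge it has not been studied. We obtain four answers.

1. For each number $\tau$ of lags there is a sharp threshold, equal to $4/\pi^2$ for one lag and $4/(\pi^2-4)$ for two. Up to the threshold, every feature may be white noise. Above it, the guarantee is of the order of the squared excess (Theorem 1).
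2. For one lag, the case used by the FHFM, we find the whole guarantee in closed form, together with a feature that delivers it (Theorem 2).
3. If some feature is an exact linear function of the last $\tau$ observations, the guarantee is $e^{-\pi\sqrt\tau+O(\log\tau)}$ (Theorem 3).
4. For autoregressions of order $p$, the guarantee has order $\lambda^{2p}$, and we find the sharp constant as $\lambda\to0$ (Theorem 4).

For example, suppose that last year's rates explain $8/9$ of the variance of some feature. Then one of two explicit features has at least $15.5\%$ of its variance explained by its own past, and there are panels in which no feature reaches $15.6\%$.

Section 2 sets up the problem and gives an algorithm. Section 3 relates it to existing methods. The theorems are in Section 4, examples in Section 5 and conclusions in Section 6. All proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\top$ and $*$ for the transpose and conjugate transpose. We put $x_+=\max(x,0)$ and
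$$\langle\varphi\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(\omega)\,d\omega,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad q^\#(z)=\overline{q(\bar z)}.$$
Positive constants $c,C$ may change from line to line. They never depend on the dimension.

## 2 Model and Predictability

### 2.1 The Model

The FHFM writes a $P$-dimensional series as
$$y_t=Bk_t^{(1)}+Ak_t^{(2)}+\varepsilon_t ,$$
where $k_t^{(1)}$ carries the strong serial dependence and $k^{(2)}_t$ the remaining common variation. Both kinds of extracted factors are features $u^\top y_t$ with $u\in\mathbb R^P$. Our lower bounds need only the following condition.

**Assumption 1** (Stationarity). The process $y_t$ is real, centred and covariance stationary. Its auto-covariances are $\Gamma(\ell)=\mathbb E(y_{t+\ell}y_t^\top)$, and $\Gamma(0)$ is nonsingular.

For mortality, $y_t$ would be the centred first differences of the log rates. Write
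$$\Gamma(\ell)=\int e^{i\ell\omega}\,dF(\omega),\qquad dF=f\,\frac{d\omega}{2\pi}+dF^{s},\qquad g=\operatorname{Re}f,$$
where $F^s$ is singular. For a polynomial $v(z)=\sum_{k=0}^\tau v_kz^k$ with $v_k\in\mathbb R^P$, put
$$V(v)=\operatorname{var}\Big(\sum_k v_k^\top y_{t-k}\Big)=\int v(e^{i\omega})^*\,dF(\omega)\,v(e^{i\omega}).\tag{2.1}$$

### 2.2 Two Kinds of Predictability

The *Box–Tiao predictability* with $\tau\ge1$ lags is the largest squared canonical correlation between $y_t$ and $(y_{t-1},\dots,y_{t-\tau})$:
$$\lambda_\tau(y)=1-\min\{V(v):\ \deg v\le\tau,\ v_0^\top\Gamma(0)v_0=1\}.\tag{2.2}$$

The *own-past predictability* $\mu(u)$ of a feature is the fraction of its variance explained by linear prediction from its entire past. By the Szegő–Kolmogorov formula,
$$\mu(u)=1-\frac{\exp\langle\log u^\top gu\rangle}{u^\top\Gamma(0)u}.\tag{2.3}$$
Let $\mu(y)=\sup_{u\ne0}\mu(u)$. Thus $\mu(y)=0$ means that every feature is white noise. Both $\lambda_\tau(y)$ and $\mu(y)$ are invariant under invertible linear transformations of $y_t$.

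Our object is the *guarantee*
$$m_\tau(\lambda)=\inf\{\mu(y):\ \lambda_\tau(y)\ge\lambda\},\qquad 0\le\lambda\le1,$$
where the infimum runs over all dimensions and all processes satisfying Assumption 1.

### 2.3 Practical Algorithm

The proof of Theorem 2 suggests the following first step for a hierarchical model.

**Algorithm 1.** Standardize $y_t$ so that $\Gamma(0)=I$. For $j=1,\dots,r$:

1. Compress $\Gamma(1)$ to the orthogonal complement of $u_1,\dots,u_{j-1}$.
2. Compute a leading pair $b,a$ of left and right unit singular vectors.
3. Among the nonzero vectors $b+a$ and $b-a$, take as $u_j$ the one with the larger own-past predictability.

## 3 Relationship with Existing Methods

### 3.1 Static and Dynamic PCA

Suppose that $\Gamma(0)=I$, so that $\lambda_1=\|\Gamma(1)\|^2$. An AR(1) forecast gives $\mu(u)\ge\{u^\top\Gamma(1)u\}^2$ for unit $u$. If $\Gamma(1)$ is symmetric, it follows that $\mu(y)\ge\lambda_1$. Symmetry holds in the simulations of He, Huang and Yang (2021), whose factors are mutually independent. It generally fails when one age leads another, as under a cohort effect.

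If complex weights were allowed, the classical inequality between the numerical radius and the norm would give a guarantee of $\lambda_1/4$. For real weights it gives nothing, because $u^\top\Gamma(1)u$ ignores the antisymmetric part of $\Gamma(1)$. Kelly, Malamud and Pedersen (2023) use the same split into symmetric and antisymmetric parts to construct portfolios. Our results show that a large antisymmetric part at one lag forces a symmetric part at some lag, and they quantify this.

### 3.2 Segmentation and Recombination

Chang, Guo and Yao (2018) seek a transformation that splits a panel into groups uncorrelated at all lags. If the groups are single series, univariate forecasts lose nothing. We assume no such structure.

Yang, Athanasopoulos, Hyndman and Panagiotelis (2024) forecast many features and recombine the forecasts linearly. When $\mu(y)=0$, all optimal univariate linear forecasts vanish, and so does every linear recombination of them. The threshold below therefore applies to that approach too, when its base forecasts are of this kind.

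## 4 Theoretical Properties

Define
$$\sigma_\tau^2=\min\Big\{\frac1\pi\int_0^\pi|q(e^{i\omega})|^2d\omega:\ q\in\mathbb C[z],\ \deg q\le\tau,\ q(0)=1\Big\},\qquad\lambda_\tau^*=1-\sigma_\tau^2.\tag{4.1}$$
Equivalently, $\sigma^2_\tau=D_{\tau+1}/D_\tau$, where $D_n$ is the $n\times n$ Toeplitz determinant of the sequence $\sin(k\pi/2)/(k\pi/2)$. In particular,
$$\lambda_1^*=\frac4{\pi^2}\approx0.405,\qquad\lambda_2^*=\frac4{\pi^2-4}\approx0.681,\qquad\lambda_3^*\approx0.836 .$$

**Theorem 1.** *For every $\tau\ge1$ there are $c_\tau,C_\tau>0$ such that*
$$c_\tau(\lambda-\lambda_\tau^*)_+^2\le m_\tau(\lambda)\le C_\tau(\lambda-\lambda_\tau^*)_+^2,\qquad0\le\lambda\le1 .$$
*The bivariate process with spectral density*
$$f_H(\omega)=I+i\operatorname{sgn}(\omega)J\tag{4.2}$$
*has $\mu(y)=0$ and $\lambda_\tau(y)=\lambda^*_\tau$ for all $\tau$.*

**Remark 1.** The process (4.2) is a white noise paired with its Hilbert transform. No panel of any size with white features is more predictable than this pair. In its Gaussian version every feature is an i.i.d. sequence, so nonlinear univariate forecasts do not help either. The quantity (4.1) is the classical prediction error for a spectrum on an arc, and $(\sigma_\tau^2)^{1/\tau}\to1/2$ (Rosenblatt, 1957).

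**Theorem 2.** *For $0\le\lambda\le1$,*
$$m_1(\lambda)=1-\inf_{t\ge0}\Big(\sqrt{1+t^2}-t\sqrt\lambda\Big)\exp\Big(\frac2\pi\int_0^t\frac{\arctan x}{x}\,dx\Big).\tag{4.3}$$
*A bivariate process attains this value, and $m_1(1)=1/2$.*

*Moreover, suppose that $a^\top y_t$ and $b^\top y_t$ have unit variance and $\operatorname{cov}(b^\top y_{t+1},a^\top y_t)\ge\sqrt\lambda$. Then one of the vectors $u=b\pm a$ is nonzero and satisfies $\mu(u)\ge m_1(\lambda)$.*

**Remark 2.** The pair $a,b$ need not be canonical. One may use the rescaled left and right singular vectors of the unstandardized $\Gamma(1)$, with the correlation that they achieve. The FHFM uses only one of these two vectors, and Example 1 shows that this carries no guarantee.

**Remark 3.** Let $s_1\ge\dots\ge s_P$ be the lag-one canonical correlations. Deleting $j-1$ rows and $j-1$ columns of the standardized $\Gamma(1)$, in any orthonormal basis, leaves a matrix of norm at least $s_{2j-1}$. Hence Algorithm 1 returns contemporaneously uncorrelated features with $\mu(u_j)\ge m_1(s_{2j-1}^2)$ whenever $2j-1\le P$. Applying Theorem 2 to the subsampled series $y_{ht}$ gives the same guarantee at horizon $h$, in terms of the lag-$h$ canonical correlation.

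Univariate models of low order face a higher threshold, which can also be found exactly.

**Proposition 1.** *Let $\ell\ge1$ and $n=\lfloor\ell/2\rfloor+1$. If every feature has zero auto-correlation at lags $1,\dots,\ell$, then*
$$\lambda_1(y)\le\{n\sin(\pi/2n)\}^{-2}.$$
*Equality holds for a bivariate process.*

Thus AR(1) forecasts carry no guarantee at all. The threshold is $1/2$ for AR(2) and AR(3) forecasts, and $4/9$ for AR(4) and AR(5) forecasts.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $\tau\ge1$,*
$$c\,\tau^{-7/2}e^{-\pi\sqrt\tau}\le m_\tau(1)\le C\,\tau^{3}e^{-\pi\sqrt\tau}.$$

Finally we consider the model in which Box and Tiao (1977) worked.

**Assumption 2** (Autoregression). The process $y_t$ is a causal vector autoregression of order at most $p$, with nonsingular innovation covariance.

Let $m_p^{\rm AR}(\lambda)$ be the infimum of $\mu(y)$ over all such processes, of any dimension, with $\lambda_p(y)\ge\lambda$.

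**Theorem 4.** *Fix $p\ge1$. Under Assumptions 1 and 2, $\mu(y)\ge c_p\lambda_p(y)^{2p}$, where $c_p>0$ depends only on $p$. As $\lambda\to0$,*
$$m_p^{\rm AR}(\lambda)=\frac{1+o(1)}{16}\Big(4\lambda\sin^2\frac{\pi}{2p}\Big)^{2p}.$$

**Remark 4.** The leading terms for $p=1,2,3$ are $\lambda^2$, $\lambda^4$ and $\lambda^6/16$. A predictable autoregression therefore always has a predictable feature, but the guarantee is very small already at order two.

## 5 Examples

Table 1 evaluates (4.3), using the parametrization (A.6) in the Appendix.

**Table 1.** The exact guarantee with one lag.

| $\lambda$ | $\le0.405$ | $0.599$ | $0.766$ | $0.889$ | $0.963$ | $1$ |
|---|---|---|---|---|---|---|
| $m_1(\lambda)$ | $0$ | $0.019$ | $0.073$ | $0.155$ | $0.259$ | $0.5$ |

*Example 1 (A cohort effect).* Let $\gamma_t$ be white noise of unit variance, and let $y_t=(\gamma_t,\gamma_{t-1})^\top$ describe two consecutive ages. Then $\lambda_1=1$. With one factor in each step, the population FHFM returns the two coordinates. Both are white, so its forecast is zero. A general feature has own-past error variance $\max(u_1^2,u_2^2)$. Hence $\mu(y)=1/2$, attained by the features $\gamma_t\pm\gamma_{t-1}$ of Algorithm 1.

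*Example 2 (Strong factors with no predictable feature).* Replace $\operatorname{sgn}\omega$ in (4.2) by a nonzero Fejér mean, which is odd and bounded by one. This defines a bivariate moving average $x_t$ of finite order with white features. By Theorem 1 and convergence of the auto-covariances, $\lambda_\tau(x)\to\lambda_\tau^*$ as the order grows.

In the FHFM take $k^{(1)}_t=\sqrt P\,x_t$, $B^\top B=I$ and $A^\top B=0$. Let $k_t^{(2)}$ and $\varepsilon_t$ be white noises, independent of each other and of $x$, with $\operatorname{var}(\varepsilon_t)=I$. The population eigenanalysis recovers the span of $B$ exactly, and $\liminf_{P\to\infty}\lambda_\tau(y)\ge\lambda_\tau(x)$. Yet every feature of $y_t$ is white.

## 6 Conclusion

Box–Tiao predictability guarantees a useful univariate forecast only above a sharp threshold, which is $4/\pi^2$ for the single lag used by the FHFM. Above that value, the sum or the difference of the canonical variates achieves the best possible guarantee. Below it, every choice of features can fail, and the factors may have to be modelled jointly.

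The results concern population quantities and do not account for estimation error. For $\tau\ge2$ we have found the threshold exactly, but the guarantee above it only up to constants depending on $\tau$. For autoregressions, the sharp constant is established only as $\lambda\to0$.

## Appendix: Proof of Theorems

Every integrable Hermitian $f\ge0$ with $f(-\omega)=\overline{f(\omega)}$ is the spectral density of a real Gaussian process. We define examples in this way. Let $\mathcal S$ be the set of real antisymmetric matrices of norm at most one. For a real antisymmetric $S$, we have $I+iS\ge0$ exactly when $S\in\mathcal S$.

### Useful Lemmas

Lemma 1 removes the dimension from the problem. Its upper bound is the maximum principle for the classical Lie norm, and the lower bound is what we mainly need. Lemmas 2 and 3 treat white and nearly white features. Lemma 4 is an estimate of a known type from rational approximation (Newman, 1964; Andersson, 1980), proved here in the form required.

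**Lemma 1.** *Let $v$ be a vector of real polynomials of degree at most $\tau$, with $v(0)\ne0$. There is a polynomial $q$ of degree at most $\tau$, with all zeros in $\operatorname{Im}z\ge0$, such that $v^\top v=qq^\#$. For $\operatorname{Im}z>0$ and every $S\in\mathcal S$,*
$$|q(z)|^2\le v(z)^*(I+iS)v(z)\le|q^\#(z)|^2 .$$

*Proof.* The polynomial $v^\top v$ is nonnegative on $\mathbb R$, which gives the factorization. For real $x$ we have $v(x)^*(I+iS)v(x)=|v(x)|^2=|q^\#(x)|^2$. So the rational vector function $(I+iS)^{1/2}v/q^\#$ has norm one on the real axis. It therefore has no pole there or at infinity, and it has none in the upper half-plane. The maximum principle gives the upper bound.

Now fix $z$ and write $v(z)=\xi+i\zeta$ with $\xi,\zeta$ real. Then
$$v^*(I+iS)v=|v|^2-2\xi^\top S\zeta .$$
Its extreme values over $S\in\mathcal S$ are $|v|^2\pm2\alpha$, where $\alpha^2=|\xi|^2|\zeta|^2-(\xi^\top\zeta)^2$. Their product is
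$$(|\xi|^2-|\zeta|^2)^2+4(\xi^\top\zeta)^2=|v^\top v|^2=|q|^2|q^\#|^2 .$$
The larger value is at most $|q^\#|^2$, and $q^\#(z)\ne0$. So the smaller value is at least $|q|^2$. ∎

**Lemma 2.** *Suppose that $\Gamma(0)=I$ and $\mu(y)=0$. Every real $v$ of degree at most $\tau$ satisfies*
$$V(v)\ge\sigma_\tau^2|v_0|^2\qquad\text{and}\qquad\Big(\sum_k|v_k|\Big)^2\le C_\tau V(v).$$

*Proof.* All features are white, so $\operatorname{Re}dF=I\,d\omega/2\pi$. Hence $F^s=0$ and $f=I+iS(\omega)$ with $S(\omega)\in\mathcal S$. The integrand in (2.1) is even in $\omega$. If $v_0\neq0$, Lemma 1 gives
$$V(v)\ge\frac1\pi\int_0^\pi|q(e^{i\omega})|^2d\omega\ge\sigma_\tau^2|q(0)|^2=\sigma^2_\tau|v_0|^2 .$$
The bound is trivial if $v_0=0$.

By the triangle inequality, $w=(v-v_0)/z$ satisfies
$$V(w)^{1/2}\le V(v)^{1/2}+|v_0|\le(1+\sigma_\tau^{-1})V(v)^{1/2}.$$
Induction gives $|v_k|\le\sigma_\tau^{-1}(1+\sigma_\tau^{-1})^kV(v)^{1/2}$. ∎

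**Lemma 3.** *Let $y$ have dimension $d$, with $\Gamma(0)=I$ and $\mu=\mu(y)\le1/2$. Then*
$$\langle\|g-I\|\rangle\le6d^3\sqrt\mu,\qquad\langle\min(1,\|g-I\|)^2\rangle\le72d^4\mu .$$

*Proof.* For a unit vector $u$, put $g_u=u^\top gu$, so that $\langle g_u\rangle\le1$. Since $(\sqrt x-1)^2\le x-1-\log x$, formula (2.3) gives
$$\langle(\sqrt{g_u}-1)^2\rangle\le-\log(1-\mu)\le2\mu .$$
By the Cauchy–Schwarz inequality, $\langle|g_u-1|\rangle\le2\sqrt{2\mu}$. Also $\min(1,|x-1|)\le3|\sqrt x-1|$ for $x\ge0$.

By polarization, $\|g-I\|\le2d\max_u|g_u-1|$, where $u$ runs over the at most $d^2$ vectors $e_j$ and $(e_j+e_k)/\sqrt2$, $j<k$. Bound the maximum by the sum in each of the two claims. ∎

**Lemma 4.** *Put $L=\pi\sqrt\tau$ and $s=\log\cot(\omega/2)$ for $0<\omega<\pi$. For a nonzero polynomial $q$ with all zeros in $\operatorname{Im}z\ge0$, put $\beta=|q/q^\#|^2$, evaluated at $e^{i\omega}$.*

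*(a) If $\deg q\le\tau$, then $\int_0^\pi\beta\,d\omega\ge2Le^{-L}$.*

*(b) There is such a $q$ of degree $\tau$, with $q(0)=1$, for which*
$$\beta\le C\tau^2e^{-(L-|s|)_+}\qquad\text{and}\qquad\beta\le\tanh^2\frac{s-s_1}2\quad\text{for some }|s_1|\le L .$$

*Proof.* The map $z\mapsto(1+z)/(1-z)$ preserves the upper half-plane and sends $e^{i\omega}$ to $ie^s$. Also $|d\omega|=ds/\cosh s$. Real zeros of $q$ do not affect $\beta$. A nonreal zero with image $e^{s_j+i\phi}$ contributes the factor
$$\frac{\cosh(s-s_j)-\sin\phi}{\cosh(s-s_j)+\sin\phi}\ge\tanh^2\frac{s-s_j}{2}=e^{-2K(s-s_j)},$$
with equality when the zero lies on the unit circle. Here
$$K(s)=\log\coth\frac{|s|}2=2\sum_{n\ \rm odd}\frac{e^{-n|s|}}n,\qquad\int_{\mathbb R} K=\frac{\pi^2}2 .$$

(a) Jensen's inequality on $[-L,L]$ gives
$$\int_0^\pi\beta\,d\omega\ge\int_{-L}^L\beta e^{-|s|}ds\ge2L\exp\Big(-\frac{\tau\pi^2}{2L}-\frac L2\Big)=2Le^{-L}.$$

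(b) The function $\rho(s)=(L-|s|)_+/\pi^2$ has integral $\tau$. Place the zeros on the upper unit semicircle, at the points $s_j$ defined by $\int_{-\infty}^{s_j}\rho=j-\frac12$. The second bound is then immediate.

The distribution functions of $\sum_j\delta_{s_j}$ and $\rho\,ds$ differ by at most $1/2$. The truncated kernel $K_0=\min(K,\log\tau)$ has total variation $2\log\tau$, and $\int(K-K_0)\le C/\tau$. Integration by parts therefore gives
$$\sum_jK(s-s_j)\ge(K_0*\rho)(s)-\log\tau\ge(K*\rho)(s)-\log\tau-C .$$
Since $\rho$ is $\pi^{-2}$-Lipschitz and $\int|s|K(s)\,ds<\infty$, we have $K*\rho\ge\pi^2\rho/2-C$. This proves the first bound. ∎

We also use the following *reduction*. Let $v$ attain (2.2). Replace $y_t$ by a standardized basis of the span of $v_0^\top y_t,\dots,v_\tau^\top y_t$. This preserves $\lambda_\tau$ and does not increase $\mu$. In lower bounds for $m_\tau$ we may therefore assume that the dimension is $d\le\tau+1$, that $\Gamma(0)=I$, and that $|v_0|=1$.

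### Proof of Theorem 1

Constants in this proof may depend on $\tau$.

*Upper bound.* Let $q$ attain (4.1). Write $q=v^{(1)}+iv^{(2)}$ with real polynomials $v^{(1)},v^{(2)}$, and put $v=(v^{(1)},v^{(2)})^\top$. Then $|v_0|=1$, and $v^*f_Hv=|q|^2$ for $0<\omega<\pi$. Hence the process (4.2) has $\lambda_\tau\ge\lambda^*_\tau$. Its features are white because $\operatorname{Re}f_H=I$, so Lemma 2 gives $\lambda_\tau=\lambda_\tau^*$. Thus $m_\tau=0$ on $[0,\lambda_\tau^*]$.

Put $\psi(\omega)=|q(e^{i|\omega|})|^2-\sigma_\tau^2$, so that $\langle\psi\rangle=0$. This function is not identically zero. Otherwise $|q|$ would be constant on the circle, forcing $q=1$, whereas $\sigma_\tau^2\le\sigma_1^2<1$.

For small $t>0$, the density $(1-t\psi)f_H$ has $\Gamma(0)=I$ and
$$V(v)=\sigma_\tau^2-t\langle\psi^2\rangle .$$
Every unit feature has density $1-t\psi$, so $\mu(y)=O(t^2)$. This proves the upper bound for $\lambda$ near $\lambda_\tau^*$. For larger $\lambda$ it follows from $m_\tau\le1$.

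*Lower bound.* Apply the reduction. We may assume $\mu=\mu(y)\le1/2$. Since $g\pm i\operatorname{Im}f\ge0$, we can write
$$f=g^{1/2}\tilde fg^{1/2},\qquad\tilde f=I+iS,\qquad S=g^{-1/2}(\operatorname{Im}f)g^{-1/2}\in\mathcal S ,$$
using generalized inverses where necessary. The function $S$ is odd, so $\tilde f$ is the density of a real process with white features. Denote its auto-covariances by $\tilde\Gamma$ and its form (2.1) by $\tilde V$.

Put $e=\|g^{1/2}-I\|$. Both $e$ and $e^2$ are at most $\|g-I\|$, and $\|\tilde f\|\le2$. Hence
$$\|f-\tilde f\|\le2e(2+e)\le6\|g-I\|.$$
The singular part of $F$ has total mass $I-\langle g\rangle$. Lemma 3 now gives $\|\Gamma(\ell)-\tilde\Gamma(\ell)\|\le C\sqrt\mu$ for all $\ell$. By Lemma 2,
$$|V(v)-\tilde V(v)|\le C\sqrt\mu\,\tilde V(v),\qquad\tilde V(v)\ge\sigma_\tau^2 .$$
It follows that $1-\lambda_\tau(y)=V(v)\ge(1-C\sqrt\mu)\sigma_\tau^2$, which is trivial when the bracket is negative. Therefore $\lambda_\tau(y)-\lambda_\tau^*\le C\sqrt\mu$. ∎

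### Proof of Theorem 2

*Lower bound.* Let $X$ and $Y$ be the features with weights $(b+a)/2$ and $(b-a)/2$. Their variances add up to one. Let $(F_{jk})$ be their joint spectral measure, and let $g_1,g_2$ be the densities of the absolutely continuous parts of $F_{11},F_{22}$. Since $b^\top y=X+Y$ and $a^\top y=X-Y$, the lag-one covariance $s$ in the theorem equals
$$s=\int\cos\omega\,d(F_{11}-F_{22})+2\int\sin\omega\,d\operatorname{Im}F_{12}.\tag{A.1}$$

Fix $t\ge0$ and put
$$k=\sqrt{1+t^2},\qquad w_1=k-t\cos\omega,\qquad w_2=k+t\cos\omega,\qquad\Delta=\sqrt{w_1w_2}=\sqrt{1+t^2\sin^2\omega}.$$
Then
$$k-ts=\int w_1\,dF_{11}+\int w_2\,dF_{22}-2t\int\sin\omega\,d\operatorname{Im}F_{12}.$$
Since $\Delta>t|\sin\omega|$, the singular part contributes a nonnegative amount. The absolutely continuous cross-spectrum has modulus at most $\sqrt{g_1g_2}$, and $2\Delta\sqrt{g_1g_2}\le w_1g_1+w_2g_2$. With $W_j=w_j(1-t|\sin\omega|/\Delta)$, Jensen's inequality gives
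$$k-ts\ge\sum_{j=1}^2\langle W_jg_j\rangle\ge\sum_{j=1}^2e^{\langle\log W_j\rangle}e^{\langle\log g_j\rangle}.\tag{A.2}$$

The substitution $x=\cos\omega$ shows that
$$\langle t|\sin\omega|/\Delta\rangle=\frac2\pi\arctan t.\tag{A.3}$$
By symmetry, $\langle\log w_1\rangle=\langle\log w_2\rangle=\langle\log\Delta\rangle$. Hence
$$\langle\log W_j\rangle=\langle\log(\Delta-t|\sin\omega|)\rangle=-\langle\operatorname{arsinh}(t|\sin\omega|)\rangle=-H(t),$$
where $H(t)=\frac2\pi\int_0^tx^{-1}\arctan x\,dx$. The last equality follows by differentiating in $t$ and using (A.3). So (A.2) reads
$$e^{\langle\log g_1\rangle}+e^{\langle\log g_2\rangle}\le(k-ts)e^{H(t)}.\tag{A.4}$$

The left side is the sum of the own-past error variances of $X$ and $Y$, and it does not depend on $t$. The variances of $X$ and $Y$ add up to one, and $s\ge\sqrt\lambda$. Thus one of them is nonzero and has own-past predictability at least the right side of (4.3). Taking the canonical pair for $a,b$ proves the lower bound on $m_1$.

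*Attainment.* Fix $t>0$ and put $Z=1+\frac2\pi\arctan t$. By the symmetry $\omega\mapsto\pi-\omega$ and (A.3),
$$\langle1/W_j\rangle=k\langle1+t|\sin\omega|/\Delta\rangle=kZ .$$
Define $(X,Y)$ by the spectral densities
$$g_j=\frac1{2kZW_j},\qquad f_{12}=i\operatorname{sgn}(\omega)\sqrt{g_1g_2}.\tag{A.5}$$
Both series have variance $1/2$ and they are contemporaneously uncorrelated, so $X\pm Y$ have unit variance. Here $w_1g_1=w_2g_2$ and each $W_jg_j$ is constant. Equality therefore holds throughout (A.2) and (A.4), with $k-ts=1/(kZ)$.

Because $f_{12}$ is purely imaginary, every feature has a density of the form $\alpha_1^2g_1+\alpha_2^2g_2$. By concavity of the logarithm, none is more predictable than $X$ and $Y$, which are equally predictable. Writing $t=\tan\theta$, we obtain $\lambda_1\ge s^2$ and
$$s=\frac{\pi\sin^2\theta+2\theta}{(\pi+2\theta)\sin\theta},\qquad1-\mu(y)=(k-ts)e^{H(t)}=\frac{\pi\cos\theta}{\pi+2\theta}\,e^{H(\tan\theta)}.\tag{A.6}$$
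So $\mu(y)$ is at most the right side of (4.3) at $\lambda=s^2$. The function $s$ is continuous in $\theta$, with limits $2/\pi$ at $0$ and $1$ at $\pi/2$. This covers $4/\pi^2<\lambda<1$.

For $\lambda\le4/\pi^2$, the process (4.2) gives $m_1=0$, while the right side of (4.3) is nonnegative by taking $t=0$. For $\lambda=1$, the identity $H(t)=\log t+H(1/t)$ gives $(k-t)e^{H(t)}\to1/2$ as $t\to\infty$. The right side of (4.3) is then at least $1/2$, and Example 1 attains $1/2$. ∎

### Proof of Proposition 1

Use (A.1) for the canonical pair. The probability measure $\nu=F_{11}+F_{22}$ has vanishing cosine moments of orders $1,\dots,\ell$, and the first term of (A.1) is zero. Hence
$$\sqrt{\lambda_1}\le\int|\sin\omega|\,d\nu .$$

Let $\omega_j=(2j-1)\pi/2n$ for $j=1,\dots,n$. Let $Q$ be the polynomial of degree at most $2n-1$ matching $\sqrt{1-x^2}$ and its derivative at the points $\cos\omega_j$. By symmetry $Q$ is even, so $\deg Q\le2n-2\le\ell$. The Taylor series of $\sqrt{1-x^2}$ shows that its derivative of order $2n$ is negative on $(-1,1)$. The Hermite remainder formula then gives $Q(x)\ge\sqrt{1-x^2}$ on $[-1,1]$.

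Since $\sum_j\cos k\omega_j=0$ for $1\le k\le2n-1$,
$$\sqrt{\lambda_1}\le\int Q(\cos\omega)\,d\nu=\frac1n\sum_jQ(\cos\omega_j)=\frac1n\sum_j\sin\omega_j=\frac1{n\sin(\pi/2n)}.$$

For equality, give $F$ the mass $(I\pm iJ)/2n$ at each point $\pm\omega_j$. Then $\Gamma(0)=I$, and $\Gamma(k)=-n^{-1}\sum_j\sin(k\omega_j)J$ for $1\le k\le2n-1$. These matrices are antisymmetric, and $\ell\le 2n-1$. ∎

### Proof of Theorem 3

*Lower bound.* Apply the reduction and assume $\mu(y)\le1/2$. Since $V(v)=0$, we have $fv=0$ almost everywhere. Hence $v^\top gv=v^\top fv=0$. With $q$ from Lemma 1, and using that lemma with $S=0$, we get for almost every $\omega\in(0,\pi)$
$$|q||q^\#|=|v^\top(I-g)v|\le\|g-I\|\,|v|^2\le\|g-I\|\,|q^\#|^2 .$$
As $\beta\le1$, this gives $\beta\le\min(1,\|g-I\|)^2$. Lemmas 3 and 4(a) yield
$$72(\tau+1)^4\mu(y)\ge2\sqrt\tau\,e^{-\pi\sqrt\tau}.$$

*Upper bound.* Take $q$ from Lemma 4(b), and split it into a real pair $v$ as in the proof of Theorem 1. Then $v^\top v=qq^\#$, and $|v|^2=(|q|^2+|q^\#|^2)/2>0$ on the circle. Define
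$$f=2\big(I-vv^*/|v|^2\big).$$
The eigenvalues of $\operatorname{Re}(vv^*)$ are $(|v|^2\pm|v^\top v|)/2$. On $(0,\pi)$ those of $g$ are therefore $1\pm\delta$, where $\delta=2\sqrt\beta/(1+\beta)<1$. So $\Gamma(0)$ is nonsingular, and $fv=0$ gives $\lambda_\tau=1$.

Let $\chi(x)=x-1-\log x\ge0$. If $|x-1|\le\delta$, then $\chi(x)\le\chi(x)+\chi(2-x)\le-\log(1-\delta^2)$. For a unit vector $u$ it follows that
$$\mu(u)\le\log\langle g_u\rangle-\langle\log g_u\rangle\le\langle\chi(g_u)\rangle\le\frac2\pi\int_0^\pi\log\frac{1+\beta}{1-\beta}\,d\omega .$$
The function $\beta^{-1}\log\{(1+\beta)/(1-\beta)\}$ is increasing. By the second bound of Lemma 4(b), it is at most $C(1+|s-s_1|)\le C(L+|s|)$. The first bound then gives
$$\mu(y)\le C\tau^2\int_{\mathbb R}(L+|s|)e^{-\max(L,|s|)}ds\le C\tau^3e^{-L}.\qquad∎$$

### Proof of Theorem 4

Normalize $\Gamma(0)=I$ and write $\mu=\mu(y)$ and $\kappa=1/\sin(\pi/2p)$. All constants and error terms depend only on $p$.

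*Step 1: a polynomial identity.* Under Assumption 2, $G=f^{-1}$ is a Laurent polynomial $\sum_{|k|\le p}G_kz^k$ in $z=e^{i\omega}$, with real coefficients. Put $R=2G-I$ and $M=\sum_k\|G_k\|$. From $2g=G^{-1}+(G^\top)^{-1}$ we obtain
$$RR^\top=I+4G(I-g)G^\top .$$
The squared auto-correlations of every feature are at most $\mu$. The Fourier coefficients of $I-g$ are real symmetric matrices, so each has norm at most $\sqrt\mu$. Hence every coefficient of the Laurent polynomial $RR^\top-I$ has norm at most
$$\delta=4M^2\sqrt\mu .$$
For real $x\ne0$ the matrix $R(x)$ is real. Therefore
$$\|R(x)\|^2\le1+\delta N(x),\qquad N(x)=\sum_{|k|\le2p}|x|^k .$$

The function $\log\|R\|$ is subharmonic in the upper half-plane, and grows at most logarithmically at $0$ and $\infty$. It is thus bounded by the Poisson integral of its boundary values. For $0<\omega<\pi$,
$$\log\|R(e^{i\omega})\|\le\frac1{2\pi}\int_{\mathbb R}\frac{\sin\omega}{|x-e^{i\omega}|^2}\log\{1+\delta N(x)\}\,dx.\tag{A.7}$$

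*Step 2: the size of $R$.* Inserting $1+\delta N\le(1+\delta)N$ in (A.7) gives $\|R\|\le C(1+\delta)^{1/2}$ on the circle. Hence $M\le C(1+\mu^{1/4}M)$, and $M$ is bounded once $\mu$ is small. In particular, $\epsilon:=\delta^{1/2p}\to0$ as $\mu\to0$.

The substitution $x\mapsto1/x$ shows that the regions $|x|<1$ and $|x|>1$ contribute equally to (A.7). Fix a large $x_0$. The region $1\le|x|\le x_0$ contributes $O(\delta x_0^{2p})=o(\epsilon)$. On $|x|>x_0$, the kernel is at most $(1-1/x_0)^{-2}x^{-2}\sin\omega$, and $N(x)\le x^{2p}/(1-1/x_0)$. Now use
$$\int_0^\infty x^{-2}\log(1+x^{2p})\,dx=\pi\kappa ,$$
and let first $\mu\to0$ and then $x_0\to\infty$. Uniformly in $\omega$,
$$\log\|R(e^{i\omega})\|\le2\kappa\epsilon|\sin\omega|+o(\epsilon).$$
On the circle, $R$ is Hermitian and $\|R^{-1}\|=\|R^\top(RR^\top)^{-1}\|\le(1+O(\delta))\|R\|$. So every eigenvalue $r$ of $R(e^{i\omega})$ satisfies
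$$\big|\log|r|\big|\le2\kappa\epsilon|\sin\omega|+o(\epsilon).\tag{A.8}$$

*Step 3: $R$ is positive definite.* If $\mu=0$, the eigenvalues of $R$ are $\pm1$. Then $R>-I$ forces $R=I$ and $\lambda_p=0$.

Let $\mu>0$ be small, and suppose that $R(1)$ has a negative eigenvalue, with real unit eigenvector $u$. By (A.8), $u^\top G(1)u=O(\epsilon)$. Since $M$ is bounded, $u^\top G(e^{i\omega})u\le C(\epsilon+|\omega|)$. Then
$$1=\langle u^\top fu\rangle\ge\langle1/(u^\top Gu)\rangle\ge c\log(1/\epsilon),$$
which is false for small $\mu$. So $R(1)>0$. By (A.8) and continuity, $R>0$ on the whole circle.

*Step 4: the lower bound.* We now have $G=I+O(\epsilon)$, so $M=1+O(\epsilon)$ and $\epsilon^{4p}=16\mu(1+o(1))$. From $f=2(I+R)^{-1}$ and (A.8),
$$\|f(\omega)-I\|\le\kappa\epsilon|\sin\omega|+o(\epsilon).$$
For a real unit vector $u$, Parseval's identity gives
$$\sum_{\ell\ne0}|\Gamma(\ell)^\top u|^2\le\kappa^2\epsilon^2/2+o(\epsilon^2).$$
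Also $\|\Gamma(\ell)+\Gamma(-\ell)\|\le2\sqrt\mu=O(\epsilon^2)$ for $\ell\ne0$. The terms with $1\le\ell\le p$ therefore sum to at most $\kappa^2\epsilon^2/4+o(\epsilon^2)$. The covariance matrix of $(y_{t-1},\dots,y_{t-p})$ is $I+O(\epsilon)$. Hence
$$\lambda_p(y)\le(1+o(1))\frac{\kappa^2}{4}(16\mu)^{1/2p}\qquad\text{as }\mu\to0,\tag{A.9}$$
uniformly in the dimension. Since $\lambda_p\le1$, this also gives $\mu\ge c_p\lambda_p^{2p}$ for all $\mu$.

*Step 5: attainment.* We use a rotated Butterworth (1930) polynomial. Let $\zeta_j=e^{i\pi(2j-1)/2p}$ and $q(z)=\prod_{j=1}^p(1-z/\zeta_j)$. Then $qq^\#=1+z^{2p}$ and $q(z)=1+i\kappa z+O(z^2)$. For a small parameter $\epsilon>0$, put
$$r_\pm(\omega)=|q(\epsilon e^{\pm i\omega})|^2,\qquad f=\frac{I+iJ}{1+r_+}+\frac{I-iJ}{1+r_-}.$$
The matrices $(I\pm iJ)/2$ are complementary projections. So $f^{-1}$ is a positive trigonometric polynomial of degree $p$, and the process satisfies Assumption 2 by the matrix Fejér–Riesz theorem.

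Since $r_+r_-=|1+\epsilon^{2p}e^{2ip\omega}|^2$, every feature with $|u|=1$ has density
$$1-\frac{r_+r_--1}{(1+r_+)(1+r_-)}=1-\tfrac12\epsilon^{2p}\cos2p\omega+O(\epsilon^{2p+1}).$$
By (2.3), $\mu(y)=(1+o(1))\epsilon^{4p}/16$. On the other hand, $f=I+i\kappa\epsilon\sin(\omega)J+O(\epsilon^2)$, so $\lambda_p(y)=(1+o(1))\kappa^2\epsilon^2/4$.

As $\lambda_p(y)$ is continuous in $\epsilon$, it takes every small positive value. This gives the upper bound on $m_p^{\rm AR}(\lambda)$. In particular $m_p^{\rm AR}(\lambda)\to0$, so (A.9) applies to processes approaching the infimum and gives the matching lower bound. ∎
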